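\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\wi}{W^{1,\infty}(\Omega)}
\newcommand{\ws}{w^*_{seq}}
\DeclareMathOperator*{\supess}{ess\,sup}

\title[Relaxation of $L^\infty$-functionals by a min--max formula]
{Intrinsic distances and the relaxation of $L^\infty$-functionals:
a proof by a finite min--max formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $F(u)=\supess_{x\in\Omega}f(x,Du(x))$ on $\wi$, with $\Omega$ a bounded
Lipschitz domain and $f$ a Borel function. A theorem of Gelli and Prinari
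describes the sublevel sets of the relaxation of $F$ through the intrinsic
distances of $F$, when these are comparable with the euclidean one. We give a
short proof, in which the approximating functions are defined by one finite
min--max formula. The only property of $F$ that we use is that its sublevel
sets are preserved by maxima, minima and the addition of constants. The same
argument shows that the relaxations of $F$ for the uniform, the weak$^*$ and
the sequential weak$^*$ topology are level convex for every Borel function $f$.
This removes the hypothesis of a second theorem of Gelli and Prinari.
\end{abstract}

\maketitle

\noindent{\it Mathematics Subject Classification (2020)}: 49J45, 46E05.

\medskip
\noindent{\it Keywords:} supremal functionals, relaxation, intrinsic distances,
level convexity, lattices of Lipschitz functions.

{\small\tableofcontents}

\section{Introduction}

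This note concerns the supremal functionals
\begin{equation}\label{F}
F(u)=\supess_{x\in\Omega}f(x,Du(x)),\qquad u\in\wi,
\end{equation}
where $\Omega\subset\R^N$ is a bounded connected open set with Lipschitz
boundary and the supremand $f:\Omega\times\R^N\to\overline\R$ is only assumed
to be Borel. We write
\[
E_\lambda:=\{u\in\wi:\ F(u)\le\lambda\},\qquad\lambda\in\R,
\]
and we call a functional \emph{level convex} if all its sublevel sets are
convex.

Barron, Jensen and Wang \cite{BJW} obtained the sequential weak$^*$ lower
semicontinuity of $F$ from the lower semicontinuity and the level convexity of
$f(x,\cdot)$. When these fail, one is led to the relaxed functional
$\Gamma_\tau(F)$, the greatest $\tau$-lower semicontinuous minorant of $F$.
Here $\tau$ is the uniform, the weak$^*$ or the sequential weak$^*$ topology,
and without coercivity the choice matters \cite{GM}. The relaxation was
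computed by Prinari \cite{P} for continuous coercive supremands, and by
Garroni, Ponsiglione and Prinari \cite{GPP} for symmetric $1$-homogeneous
Carath\'eodory supremands with linear growth. For vector valued maps and level
convex supremands see \cite{PZ}.

Gelli and Prinari \cite{GP} treat Borel supremands by means of the intrinsic
distances
\begin{equation}\label{dist}
d^\lambda_F(x,y):=\sup\{u(x)-u(y):\ F(u)\le\lambda\},\qquad x,y\in\Omega,
\end{equation}
which originate in the work of De Cecco and Palmieri \cite{DCP}. Their main
theorem \cite[Theorem 3.1]{GP} assumes that $d_F^\lambda$ is comparable with
the euclidean distance for all $\lambda>\inf F$. It states that the three
relaxations coincide and that, for such $\lambda$,
\[
\Gamma_\tau(F)(u)\le\lambda\quad\Longleftrightarrow\quad
\sup_{x\ne y}\frac{u(x)-u(y)}{d^\mu_F(x,y)}\le1\ \text{ for all }\mu>\lambda
\]
(the complete statement is Theorem \ref{main} below). From it they deduce
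\cite[Theorem 3.4]{GP} that $\Gamma_\tau(F)$ is also level convex whenever
some sequence $(u_n)$ satisfies
\begin{equation}\label{extra}
\lim_{n\to\infty}F(u_n)=\lim_{n\to\infty}\limsup_{\xi\to0}F(u_n+u_\xi)=\inf F,
\qquad u_\xi(x):=\xi\cdot x.
\end{equation}

The proof in \cite{GP} is the only one we know. Its core,
\cite[Proposition 4.1]{GP}, is adapted from \cite[Lemma 3.4]{GPP} and
approximates a given function $v$ locally. On each small ball one takes a
maximum of almost optimal competitors in \eqref{dist} which is close to $v$ near
the centre and exceeds $v$ by a definite amount on the boundary. These pieces
are then glued by taking minima. The gluing needs two scales, a positive lower
bound for the distance, and a difference quotient strictly less than $1$. A
compactness argument then identifies the distances of $\Gamma_\tau(F)$, and the
Krein--\v Smulian theorem handles the weak$^*$ topology.

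Our observation is that nothing has to be localized or glued. The competitors
in \eqref{dist} are admissible on the whole of $\Omega$, so that any function
\begin{equation}\label{introminmax}
\min_{y\in S}\ \max_{x\in S}\ u_{x,y},\qquad
S\subset\Omega\text{ finite},\quad u_{x,y}\in E_\lambda,
\end{equation}
belongs to $E_\lambda$. For the natural choice of $u_{x,y}$, one line of
inequalities shows that this function is close to $v$ on $S$. This determines
the closure of $E_\lambda$ in the three topologies at once, and the main
theorem follows without the other steps listed above. Since no lower bound for
the distance enters the construction, we also obtain the level convexity of
$\Gamma_\tau(F)$ without assuming \eqref{extra} and without
$\Gamma$-convergence.

The device \eqref{introminmax} is not new. It is the one behind the lattice
form of the Stone--Weierstrass theorem, due to Kakutani \cite{K} and Stone
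\cite{S}. Versions for $1$-Lipschitz functions with respect to a given symmetric
distance can be found in \cite[Lemma 4.1]{BY} and \cite[Lemma 1]{ALG}. On a
finite set, the correspondence between non-symmetric distances and lattices
invariant under the addition of constants belongs to Murota's theory of L-convex
sets \cite[Chapter 5]{M}. Our contribution is to show that this argument is
enough for the relaxation problem.

Section \ref{prel} recalls some textbook facts and Section \ref{results}
contains the statements. The min--max construction is carried out in Section
\ref{key}, and the theorems are derived from it in Section \ref{proofs}. Two
examples concerning the hypotheses are given in Section \ref{examples}. No
result of \cite{GP} or \cite{GPP} is used.

\section{Notations and preliminary results}\label{prel}

The set $\Omega$ is always as in the Introduction. We denote by $|x-y|_\Omega$
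the infimum of the lengths of the curves joining $x$ and $y$ in $\Omega$. For
such a domain $|x-y|\le|x-y|_\Omega\le C_\Omega|x-y|$, and $\wi$ is the space of
the Lipschitz functions on $\Omega$. Lipschitz constants always refer to the
euclidean distance. We write $u\vee v:=\max\{u,v\}$, $u\wedge v:=\min\{u,v\}$
and $\sup\emptyset:=-\infty$.

\subsection{Topologies and envelopes}
Let $\tau_\infty$ be the topology of uniform convergence on $\wi$. The map
$u\mapsto(u,Du)$ identifies $\wi$ with a weak$^*$ closed subspace of
$L^\infty(\Omega;\R^{1+N})$, and $w^*$ is the induced topology. The closed sets
of the topology $\ws$ are the sequentially $w^*$-closed sets; thus $\ws$ is
finer than $w^*$. \emph{From now on $\tau$ is any one of $\tau_\infty$, $w^*$,
$\ws$.}

In any topological space, the sublevel sets of the lower semicontinuous envelope
are given by
\begin{equation}\label{levels}
\{\Gamma_\tau(F)\le\lambda\}=\bigcap_{\mu>\lambda}\overline{E_\mu}^{\,\tau},
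\qquad\lambda\in\R
\end{equation}
(see \cite[Proposition 3.5]{DM}). Our task is therefore to compute closures.

\begin{lemma}\label{top}
\leavevmode
\begin{enumerate}
\item[(i)] If $v$ is the uniform limit of an equi-Lipschitz sequence in
$A\subseteq\wi$, then $v\in\overline A^{\,\tau}$.
\item[(ii)] For each $x\in\Omega$ the map $u\mapsto u(x)$ is $\tau$-continuous.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The gradients are bounded in $L^\infty$ and converge to $Dv$ as
distributions, so the sequence also converges to $v$ in $w^*$.

(ii) It is enough to treat $w^*$. Take $\eta\in C_c^\infty(\Omega)$ with
$\eta(x)=1$. Integrating $D(\eta u)$ along the rays from $x$ and averaging over
the directions gives the usual formula
\[
u(x)=\frac1{\mathcal H^{N-1}(S^{N-1})}\int_\Omega
(\eta\,Du+u\,D\eta)(z)\cdot\frac{x-z}{|x-z|^N}\,dz .
\]
The right-hand side is the pairing of $(u,Du)$ with a fixed $L^1$ function.
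\end{proof}

\subsection{Stable sets}

\begin{defn}
A set $L\subseteq\wi$ is \emph{stable} if it contains $u\vee v$, $u\wedge v$ and
$u+c$ whenever $u,v\in L$ and $c\in\R$.
\end{defn}

The sublevel sets $E_\lambda$ of \eqref{F} are stable. Indeed $D(u+c)=Du$, and
at almost every point each of $D(u\vee v)$ and $D(u\wedge v)$ equals $Du$ or
$Dv$ (apply the rule $Dw^+=\chi_{\{w>0\}}Dw$ of \cite[Lemma 7.6]{GT} to
$w=u-v$). The set of all $M$-Lipschitz functions is stable too, and so is an
intersection of stable sets.

\section{Main results}\label{results}

We use the notation \eqref{dist} for any functional on $\wi$. With a function
$d:\Omega\times\Omega\to\R$ we associate the difference quotient
\[
R_d(u):=\sup_{x,y\in\Omega,\ d(x,y)\ne0}\frac{u(x)-u(y)}{d(x,y)}.
\]
In the three statements below, $\Omega$ is a bounded connected open set with
Lipschitz boundary and $F$ is given by \eqref{F} with a Borel function
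$f:\Omega\times\R^N\to\overline\R$. The first one is \cite[Theorem 3.1]{GP}.

\begin{thm}[Gelli--Prinari]\label{main}
Suppose that for each $\lambda>\inf F$ there are
$\alpha(\lambda),\beta(\lambda)>0$ with
\begin{equation}\label{H}
\alpha(\lambda)|x-y|\le d_F^\lambda(x,y)\le\beta(\lambda)|x-y|_\Omega
\qquad\forall x,y\in\Omega.
\end{equation}
Then $\Gamma_{\tau_\infty}(F)=\Gamma_{w^*}(F)=\Gamma_{\ws}(F)$. This functional
is level convex and, for each $\lambda>\inf F$,
\begin{equation}\label{mainid}
\{\Gamma_\tau(F)\le\lambda\}
=\big\{R_{d^\lambda_{\Gamma_\tau(F)}}\le1\big\}
=\bigcap_{\mu>\lambda}\big\{R_{d^\mu_F}\le1\big\}.
\end{equation}
\end{thm}

The homogeneous case is \cite[Theorem 3.2]{GP}. We make explicit the condition
$F(0)>-\infty$, without which the conclusion fails at the constant functions
(see Example \ref{minusinf}).

\begin{thm}[Gelli--Prinari]\label{hom}
Suppose that $F(tu)=tF(u)$ for all $t>0$ and $u\in\wi$, that $F(0)>-\infty$, and
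that \eqref{H} holds for $\lambda=1$. Then $\Gamma_\tau(F)=R_{d^1_F}$.
\end{thm}

The last statement is proved in \cite[Theorem 3.4]{GP} under the hypothesis
\eqref{extra}.

\begin{thm}\label{general}
With no further assumption on $f$, the functional $\Gamma_\tau(F)$ is level
convex for each $\tau\in\{\tau_\infty,w^*,\ws\}$, and
$\Gamma_{w^*}(F)=\Gamma_{\ws}(F)$.
\end{thm}

\section{Intrinsic distances and the closure of a stable set}\label{key}

For $d:\Omega\times\Omega\to\R$ we set
\[
K(d):=\{v\in\wi:\ v(x)-v(y)\le d(x,y)\quad\forall x,y\in\Omega\}.
\]
This set is convex, and it is $\tau$-closed by Lemma \ref{top}(ii). Clearly
\begin{equation}\label{KR}
K(d)=\{R_d\le1\}\quad
\text{if $d$ is zero on the diagonal and positive elsewhere.}
\end{equation}

\begin{prop}\label{closure}
Let $L$ be a nonempty stable set of $M$-Lipschitz functions, and let
$d(x,y):=\sup\{u(x)-u(y):\ u\in L\}$. Then $\overline L^{\,\tau}=K(d)$.
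\end{prop}

\begin{proof}
Since $K(d)$ is $\tau$-closed and contains $L$, it contains
$\overline L^{\,\tau}$.

Conversely, let $v\in K(d)$. As $d(x,y)\le M|x-y|$, the function $v$ is
$M$-Lipschitz. Fix $\varepsilon>0$ and a finite set $S\subset\Omega$ such that
every point of $\Omega$ lies within distance $\varepsilon$ of $S$. For
$x,y\in S$, possibly equal, the definition of $d$ provides $u_{x,y}\in L$ with
\[
u_{x,y}(x)-u_{x,y}(y)>v(x)-v(y)-\varepsilon.
\]
After adding a constant to $u_{x,y}$ we have
\[
u_{x,y}(y)=v(y),\qquad u_{x,y}(x)>v(x)-\varepsilon.
\]
By stability,
\[
v_\varepsilon:=\min_{y\in S}\ \max_{x\in S}\ u_{x,y}\ \in L.
\]
Let $z\in S$. Choosing $x=z$ for the lower bound and $y=z$ for the upper bound,
we get
\[
v(z)-\varepsilon<\min_{y\in S}u_{z,y}(z)\le v_\varepsilon(z)
\le\max_{x\in S}u_{x,z}(z)=v(z).
\]
Since $v_\varepsilon-v$ is $2M$-Lipschitz, it follows that
$|v_\varepsilon-v|\le(1+2M)\varepsilon$ on $\Omega$. Letting $\varepsilon\to0$,
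we obtain $v\in\overline L^{\,\tau}$ from Lemma \ref{top}(i).
\end{proof}

\section{The proofs}\label{proofs}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mu>\inf F$. The set $E_\mu$ is nonempty and stable, and by \eqref{H} its
elements are $C_\Omega\beta(\mu)$-Lipschitz. Proposition \ref{closure} and
\eqref{KR} give
\begin{equation}\label{onelevel}
\overline{E_\mu}^{\,\tau}=K(d^\mu_F)=\{R_{d^\mu_F}\le1\}.
\end{equation}
Put $G:=\Gamma_\tau(F)$. By \eqref{levels}, the set $\{G\le\lambda\}$ is empty
for $\lambda<\inf F$, and
\begin{equation}\label{alllevels}
\{G\le\lambda\}=\bigcap_{\mu>\lambda}K(d^\mu_F)
\qquad\text{for }\lambda\ge\inf F.
\end{equation}
These sets are convex and do not depend on $\tau$. Hence $G$ is level convex and
does not depend on $\tau$. Moreover, the first and the last set in
\eqref{mainid} are equal.

It remains to identify the middle set. Let $\mu>\lambda>\inf F$. We have
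\[
d^\lambda_F\le d^\lambda_G\le d^\mu_F,
\]
the first inequality because $G\le F$, the second by \eqref{alllevels}. Thus
\eqref{KR} applies to $d^\lambda_G$, and
\[
\{G\le\lambda\}\subseteq K(d^\lambda_G)\subseteq
\bigcap_{\mu>\lambda}K(d^\mu_F)=\{G\le\lambda\}.
\]
Therefore $\{G\le\lambda\}=K(d^\lambda_G)=\{R_{d^\lambda_G}\le1\}$.
\end{proof}

\begin{rem}
The lower bound in \eqref{H} served only to rewrite $K(d)$ as $\{R_d\le1\}$. The
formula \eqref{alllevels} and the equality of the three relaxations hold under
the upper bound alone.
\end{rem}

\begin{proof}[Proof of Theorem \ref{hom}]
For $\mu>0$ we have $E_\mu=\mu E_1\neq\emptyset$ and $d^\mu_F=\mu\,d^1_F$. So
\eqref{H} holds at the level $\mu$ and, as in \eqref{onelevel},
$\overline{E_\mu}^{\,\tau}=\{R_{d^1_F}\le\mu\}$. By \eqref{levels},
\[
\{\Gamma_\tau(F)\le\lambda\}=\{R_{d^1_F}\le\lambda\}\qquad\forall\lambda\ge0.
\]
It remains to check that both functionals are nonnegative. For $R_{d^1_F}$ this
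follows by exchanging $x$ and $y$. Suppose that $F(u)<0$ for some $u$. Then the
equi-Lipschitz set $E_1$ contains $tu$ for all $t>0$, so $u$ is constant and
$F(0)=F(u)<0$. Since $F(0)=2F(0)$, this forces $F(0)=-\infty$, which is
excluded. Hence $F\ge0$, and so $\Gamma_\tau(F)\ge0$.
\end{proof}

Two ingredients of the next proof have counterparts in \cite{GP}. The truncation
of the Lipschitz constant corresponds to the coercive functionals
$F(u)\vee\frac1n\|Du\|_\infty$ used there, and the Krein--\v Smulian theorem is
applied for the same purpose.

\begin{proof}[Proof of Theorem \ref{general}]
Fix $\mu\in\R$. By \eqref{levels} it suffices to show that
$\overline{E_\mu}^{\,\tau}$ is convex, and that it is the same set for $w^*$ and
for $\ws$.

For $m\in\N$, the $m$-Lipschitz elements of $E_\mu$ form a stable set. Its
$\tau$-closure $C_m$ is empty or, by Proposition \ref{closure}, convex. The
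increasing union $C:=\bigcup_mC_m$ is then convex, and
$E_\mu\subseteq C\subseteq\overline{E_\mu}^{\,\tau}$. Hence
$\overline{E_\mu}^{\,\tau}=\overline C^{\,\tau}$.

The $\tau$-closure of the convex set $C$ is convex. Indeed, for
$\theta\in(0,1)$ the map $(u,v)\mapsto\theta u+(1-\theta)v$ is
$\tau$-continuous in each variable separately; for $\ws$ this holds because it
preserves $w^*$-limits of sequences. Since it sends $C\times C$ into
$\overline C^{\,\tau}$, it does the same with $\overline C^{\,\tau}\times C$, and
then with $\overline C^{\,\tau}\times\overline C^{\,\tau}$.

Finally, the Krein--\v Smulian theorem \cite[Theorem 3.33]{B} states that a
convex subset of the dual of a Banach space is weak$^*$ closed if its
intersections with the closed balls centred at $0$ are weak$^*$ closed. The
closed balls of $L^\infty(\Omega;\R^{1+N})$ are weak$^*$ compact and metrizable,
so the theorem applies to every convex sequentially weak$^*$ closed set. In
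particular the $\ws$-closure of $E_\mu$ is $w^*$-closed. As $\ws$ is finer than
$w^*$, the two closures coincide.
\end{proof}

\section{Two examples}\label{examples}

\subsection{A functional satisfying neither \eqref{extra} nor \eqref{H}}

\begin{ex}
Let $f(x,\xi)=0$ if $|\xi|=1$ and $f(x,\xi)=1$ otherwise. Then $\inf F=0$ and
$E_1=\wi$, so \eqref{H} fails. If \eqref{extra} held, there would be $u$ and
$\xi\ne0$ with $|Du|=|Du+\xi|=|Du-\xi|=1$ almost everywhere, contradicting the
parallelogram identity. Theorem \ref{general} applies nevertheless.
\end{ex}

\subsection{The value at zero in the homogeneous case}

\begin{ex}\label{minusinf}
Let $f(x,\xi)=|\xi|$ for $\xi\ne0$ and $f(x,0)=-\infty$. Then
$F(u)=\|Du\|_\infty$ if $u$ is not constant, and $F(u)=-\infty$ otherwise. This
functional is positively $1$-homogeneous and satisfies \eqref{H} for $\lambda=1$,
with $\alpha=\beta=1$. However $\Gamma_\tau(F)(0)=-\infty$, while
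$R_{d^1_F}(0)=0$. So the condition $F(0)>-\infty$ cannot be omitted from
Theorem \ref{hom}.
\end{ex}

\end{document}
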